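# A Square-Root Law for Scenario Reduction in Distributionally Robust Optimization with Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario reduction replaces the $N$ scenarios of an optimization problem by $K$ representatives. For positive linear costs, a reduction by the factor $r=N/K$ loses nothing in stochastic optimization and at most a factor $\lceil r\rceil$ in robust optimization. We determine, up to logarithmic factors, the worst-case loss in distributionally robust optimization with arbitrary ambiguity sets, for $K\le N/2$ and for guarantees that hold over all nonnegative feasible sets. If every cost coefficient varies by a factor of at most $R\ge 2$, and $N$ is sufficiently large in terms of $R$, the optimal guarantee is $\min\{R,\sqrt{rR}\}$ up to a factor $O(\sqrt{\log R})$. It is attained by overlapping clusters. In contrast, for large $N$, partitioning the scenarios and projecting the ambiguity set cannot guarantee less than $R-\varepsilon$, even with $(1-\varepsilon)N$ clusters. Without a bound on $R$, the optimal guarantee is $r+\sqrt r\,N^{1/4}$ up to powers of $\log N$. Both upper bounds extend to positive definite quadratic objectives, the first with a logarithmic dependence on $N$ and the dimension.

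## 1 Introduction

Stochastic optimization evaluates a decision under one probability distribution, while robust optimization evaluates it in the worst scenario. *Distributionally robust optimization (DRO)* contains both: it minimizes the largest expected cost over an ambiguity set of distributions. All three models become harder to solve as the number of scenarios grows, so one often solves a model with fewer scenarios instead.

Aigner, Denzler, Liers, Pokutta and Sharma [1] gave a scenario reduction method with a multiplicative guarantee that is valid for every ambiguity set and every feasible set. They partition the scenarios, choose one representative per cluster, and add up the probabilities within each cluster. Their experiments plot the approximation factor against the scenario reduction factor. They also propose, as future work, to improve the guarantee by using the ambiguity set.

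In this paper, we ask how good the relation between these two factors can be when a reduction may use the ambiguity set in any way. We answer this for linear costs, up to logarithmic factors, in two regimes. The answer differs from both the stochastic and the robust case, and attaining it requires a different method.

**Problem setting.** Write $[N]=\{1,\dots,N\}$, and let $\Delta_N$ be the probability simplex. An *instance* consists of strictly positive scenarios $s_1,\dots,s_N\in\mathbb R^m$ and a nonempty compact convex set $\mathcal P\subseteq\Delta_N$. For a nonempty compact feasible set $\mathcal X\subseteq\mathbb R^m_+$, which may be discrete, we consider

$$
\min_{x\in\mathcal X}F(x),\qquad F(x)=\max_{p\in\mathcal P}\sum_{i=1}^N p_i\,s_i^\top x. \tag{DRO}
$$

This includes objectives $g(x)^\top s$ with $g\ge0$. The *spread* of the instance is $\max_{i,j,l}s_{il}/s_{jl}$.

A *$K$-reduction* is any instance $(\tilde s_j,\tilde{\mathcal P})$ in $\mathbb R^m$ with at most $K$ scenarios. Its objective is denoted by $\tilde F$. Its *guarantee* is the smallest $\gamma$ such that, for every $\mathcal X$, every minimizer $\tilde x$ of $\tilde F$ over $\mathcal X$ satisfies $F(\tilde x)\le\gamma\min_{\mathcal X}F$. Throughout, $r=N/K$ is the *scenario reduction factor*.

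A *partition reduction* is one for which there is a partition $S_1,\dots,S_K$ of $[N]$ with

$$
\tilde{\mathcal P}=\Big\{\Big(\sum_{i\in S_j}p_i\Big)_{j\in[K]}:p\in\mathcal P\Big\}.
$$

Its representatives are arbitrary positive vectors. This class includes both the optimal clustering and the $k$-means reduction of [1].

**Motivation for overlapping clusters.** Suppose that the spread is $R$. One scenario gives the guarantee $R$ [1, Lemma 3.1], and a grid of $k^m$ clusters gives $R^{1/k}$ [1, Theorem 3.3]. This route to $\sqrt R$ takes $2^m$ clusters, usually far more than $N$.

Merging two scenarios lets a high cost in one of them be charged to the other. If each scenario instead belongs to several clusters, this error is divided among many scenarios. We show that $N/2$ overlapping clusters give $O(\sqrt{R\log R})$ for $R\ge2$, in every dimension.

### 1.1 Related Work

For stochastic problems with linear costs, the mean scenario is exact. For robust problems, averaging groups of scenarios gives $\lceil r\rceil$; see Chassein and Goerigk [5] and Goerigk and Khosravi [9, Corollary 7]. The latter authors also allow fractional assignments of scenarios to representatives. Chassein, Goerigk, Kasperski and Zieliński [6] extend this guarantee to ordered weighted averages with nonincreasing weights, which correspond to certain permutation-invariant ambiguity sets. Our lower bounds show that no function of $r$ alone works for all ambiguity sets. Additive errors in the Wasserstein setting are studied in [13, 15].

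Several of our tools come from other fields. Lemma 2.3 is the expander-based storage scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh [4], reproved with the parameters we need. The cluster sums in Section 5 follow the hashing pattern of the Count-Min sketch [8]; see [12] for related deterministic sketches. Lemma 2.2 is the standard optimality condition behind Lozanovskii's factorization [11]. Lemma 4.1 is similar in spirit to approximately stable committee selection [10]. Families of almost disjoint sets are a standard source of hard valuation functions [2]. Our general lower bounds also use a reweighting theorem of Cohen et al. [7].

### 1.2 Contribution

Our results are as follows. Here $c,C>0$ are absolute constants.

1. **Overlapping clusters.** Every instance of spread at most $R\ge2$ has, for every $K\le N$, a $K$-reduction with guarantee at most $\min\{R,C\sqrt{rR\log R}\}$. The reduced ambiguity set is an affine image of $\mathcal P$ (Theorem 2.5).
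2. **A limit for partitions.** For fixed $R>1$ and $\varepsilon\in(0,1)$ and all large $N$, some instance of spread $R$ has no partition reduction with $K\le(1-\varepsilon)N$ and guarantee below $R-\varepsilon$ (Theorem 3.4).
3. **A limit for all methods.** For fixed $R\ge2$ and all large $N$, some instance of spread $R$ forces a guarantee of at least $c\min\{R,\sqrt{rR/\log R}\}$ for every $K\le N/2$ (Theorem 3.6).
4. **Arbitrary spread.** For all $K\le N/2$, the optimal worst-case guarantee is $r+\sqrt r\,N^{1/4}$ up to powers of $\log N$ (Theorems 4.2 and 4.3). Thus halving the scenario set costs a factor $N^{1/4+o(1)}$.

All lower bounds concern reductions that must serve every feasible set, as the reductions in [1] do.

### 1.3 Outline

Section 2 constructs the overlapping clusters. Section 3 proves the lower bounds for bounded spread. Section 4 treats arbitrary spread, and Section 5 treats quadratic objectives. Three auxiliary lemmas are proved in the Appendix. Vector inequalities are componentwise, $\mathbf 1_A$ is the indicator vector of $A$, and logarithms are natural.

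## 2 Overlapping Clusters with Approximation Guarantee

We first express the guarantee without reference to feasible sets.

**Lemma 2.1.** *The guarantee of a reduction equals $\max(\tilde F/F)/\min(\tilde F/F)$, where both extrema are over $\mathbb R^m_+\setminus\{0\}$.*

*Proof.* If $aF\le\tilde F\le bF$, then $aF(\tilde x)\le\tilde F(\tilde x)\le\tilde F(x)\le bF(x)$ for all $x\in\mathcal X$. Conversely, let $x$ minimize the ratio and let $y$ maximize it. Scale them so that $\tilde F(x)=\tilde F(y)$, and take $\mathcal X=\{x,y\}$. ∎

In all upper bounds, we first delete scenarios that have probability zero throughout $\mathcal P$.

**Lemma 2.2.** *For every nonempty $I\subseteq[N]$, there is a $w\in\mathcal P$, positive on $I$, such that $\sum_{i\in I}p_i/w_i\le|I|$ for all $p\in\mathcal P$.*

*Proof.* Maximize $\sum_{i\in I}\log w_i$ over $\mathcal P$. The derivative in the direction $p-w$ is nonpositive. ∎

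We call $w$ *central for $I$*. From now on, $w$ is central for $[N]$, and $\bar s=\sum_iw_is_i$. We have $\bar s^\top x\le F(x)$ and $p\le Nw$ for all $p\in\mathcal P$. If the spread is at most $R$, then also $s_i\le R\bar s$. Hence the single scenario $\bar s$ has guarantee at most $\min\{R,N\}$.

### 2.1 Aggregating Scenarios

We describe overlapping clusters by a row-stochastic matrix $U$. The entry $U_{ij}$ is the share of scenario $i$ assigned to cluster $j$.

**Lemma 2.3** (after [4]). *Let $1\le t\le N$ and $K\ge1$ be integers, and set*

$$
\eta=\min\Big\{1,\ 40\sqrt{t\log(eN/t)/K}\Big\}.
$$

*There is a row-stochastic $U\in\mathbb R_+^{N\times K}$ such that, for every $y\in[0,1]^N$ with $\sum_iy_i\le t$, some $q\in\mathbb R^K_+$ satisfies*

$$
y\le Uq\le2y+\eta\mathbf 1.
$$

*Proof.* If $\eta=1$, use one cluster and $q=1$. Otherwise set

$$
\varepsilon=\eta/4,\qquad D=3+\log(N/t),\qquad d=\lceil D/\varepsilon\rceil,\qquad k=\lceil2e^2t/\varepsilon\rceil.
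$$

Then $dk\le32Dt/\varepsilon^2\le K$. Form $d$ layers of $k$ clusters. In each layer, assign every index independently to a uniformly random cluster. Let $\Gamma(A)$ be the set of clusters meeting $A$, and set $U_{ij}=1/d$ for $j\in\Gamma(\{i\})$, and zero otherwise.

Fix $A$ with $a=|A|\le2t$, and reveal its $ad$ assignments in turn. Each repeats an earlier cluster with conditional probability at most $a/k$. The probability of more than $\varepsilon ad$ repetitions is therefore at most

$$
\Big(\frac{ea}{\varepsilon k}\Big)^{\lceil\varepsilon ad\rceil}\le\Big(\frac a{2et}\Big)^{aD}\le\Big(\frac a{2e^3N}\Big)^a.
$$

There are at most $(eN/a)^a$ such sets. With probability at least $0.9$, we thus have

$$
|\Gamma(A)|\ge(1-\varepsilon)d|A|\qquad\text{whenever }|A|\le2t. \tag{1}
$$

Fix such an assignment. We claim that, for disjoint $A,B$ with $\min\{|A|,|B|\}\le t$, some $z\in\{0,1\}^K$ has $Uz\ge1-2\varepsilon$ on $A$ and $Uz\le2\varepsilon$ on $B$.

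We use induction on $\min\{|A|,|B|\}$. By the symmetry $z\mapsto\mathbf 1-z$, assume $|A|\le|B|$. If $A$ is empty, take $z=0$. Otherwise, let $B'$ contain the elements of $B$ that have more than $2\varepsilon d$ clusters in $\Gamma(A)$. Then $|B'|<|A|$, since $A$ together with $|A|$ elements of $B'$ would violate (1). Apply the induction hypothesis to $(A,B')$, and then set $z=0$ outside $\Gamma(A)$. This preserves the inequalities on $A\cup B'$ and establishes them on $B\setminus B'$.

For $|A|\le t$, take $B=[N]\setminus A$ and $q=z/(1-2\varepsilon)$. This proves the lemma for $y=\mathbf 1_A$. Every admissible $y$ is a convex combination of such vectors. ∎

### 2.2 Reduced Ambiguity Set

We adapt the clusters to the ambiguity set through the weights $\omega_i=\min\{1,Nw_i\}$. If the spread is at most $R$ and $R'=\min\{R,N\}$, then

$$
\omega_is_i\le R'\bar s,\qquad \sum_i\omega_is_i\le N\bar s,\qquad \sum_i\frac{p_i}{\omega_i}\le2\quad(p\in\mathcal P). \tag{2}
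$$

The last inequality follows from $1/\omega_i\le1+1/(Nw_i)$ and Lemma 2.2.

**Lemma 2.4.** *Let $U\in\mathbb R_+^{N\times(K-1)}$ be row-stochastic. Suppose that $v_1,\dots,v_{K-1}\ge0$ and $\lambda\ge0$ satisfy*

$$
\omega_is_i\le\sum_jU_{ij}v_j\le2\omega_is_i+\lambda\bar s\qquad(i\in[N]). \tag{3}
$$

*Then there is a $K$-reduction with guarantee at most $2\lambda+3$ whose ambiguity set is an affine image of $\mathcal P$.*

*Proof.* For $j<K$, define

$$
\tilde s_j=2v_j+\bar s,\qquad \tilde p_j=\frac12\sum_iU_{ij}\frac{p_i}{\omega_i}.
$$

Set $\tilde s_K=\bar s$ and $\tilde p_K=1-\sum_{j<K}\tilde p_j$. By (2), $\tilde p\in\Delta_K$. Moreover,

$$
\sum_j\tilde p_j\tilde s_j=\bar s+\sum_i\frac{p_i}{\omega_i}\sum_jU_{ij}v_j.
$$

By (2) and (3), this vector lies between $\sum_ip_is_i$ and $2\sum_ip_is_i+(2\lambda+1)\bar s$. Hence $F\le\tilde F\le(2\lambda+3)F$. ∎

**Theorem 2.5.** *Every instance of spread at most $R$ has, for every $K\ge1$, a $K$-reduction with guarantee at most*

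$$
\min\Big\{R,\ 3+160\sqrt{rR\log(eR)}\Big\}.
$$

*Its ambiguity set is an affine image of $\mathcal P$.*

*Proof.* The scenario $\bar s$ gives the first bound. It also covers $K=1$, because $R'\le\sqrt{NR}$.

For $K\ge2$, apply Lemma 2.3 with $K-1$ clusters and $t=\lceil N/R'\rceil$. Then $\eta\le80\sqrt{r\log(eR')/R'}$. For each coordinate $l$, the vector $y_i=\omega_is_{il}/(R'\bar s_l)$ is admissible by (2). Take the corresponding $q$, and set $v_{jl}=R'\bar s_lq_j$. Then (3) holds with $\lambda=\eta R'$. ∎

The construction requires one concave maximization over $\mathcal P$, a random assignment, and one linear feasibility problem per coordinate.

## 3 Sharpness of the Bound in Theorem 2.5

In this section, $N\to\infty$ while $R$ and the auxiliary parameters remain fixed. Terms $O(\cdot)$ and $o(\cdot)$ may depend on these parameters, but they are uniform over all reductions.

### 3.1 A Family of Hard Instances

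Our ambiguity sets are random. Since a reduction may depend on the ambiguity set, we need failure probabilities small enough for very large union bounds. The proofs of the next three lemmas are in the Appendix.

**Lemma 3.1.** *Let $a^1,\dots,a^M$ be independent, identically distributed elements of a finite set. Let $\to$ be a relation with $\Pr(a^1\to b)\le\beta\le1/M$ for every fixed $b$. The probability that at least $u$ indices $k$ have some $k'\ne k$ with $a^k\to a^{k'}$ is at most $2^M(M\beta)^{u/4}$.*

For a digraph $\Gamma$, let $\Gamma(i)$ be the set of out-neighbors of $i$.

**Lemma 3.2.** *Fix an integer $t\ge4$ and $\varepsilon_0\in(0,1)$. For large $N$, there is a list of $M=N^3$ subsets of $[N]$ of size $t$, called members, with the following properties.*

1. *Every index lies in a member, and every pair of distinct indices lies in $O(M/N^2)$ members.*
2. *Every set of size at least $\varepsilon_0N$ contains $\Omega(M)$ members.*
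3. *Let $\Gamma$ be any loopless digraph on $[N]$ with in- and out-degrees at most $\log N$. For all but $o(M)$ members $a$, no arc has both ends in $a$, and every other member meets $\{i\}\cup\Gamma(i)$ for at most three $i\in a$.*

Given this list, we define an instance whose coordinates are the subsets $W\subseteq[N]$:

$$
s_i(W)=1+(R-1)\mathbf 1[i\in W],\qquad \mathcal P=\operatorname{conv}\{\mathbf 1_a/t:a\text{ is a member}\}. \tag{4}
$$

Its spread is $R$. We regard scenarios and representatives as functions of $W$.

Fix $\delta\in(0,1/2]$. Let $\mu$ be the law of a random set $W$ containing each index independently with probability $\delta$. Expectations and norms of functions refer to $\mu$. A function $L\ge0$ defines a decision $\mu L$, whose cost under a vector $g$ is $\mathbb E[gL]$. Set

$$
\chi_i=\mathbf 1[i\in W]/\delta-1.
$$

These variables are independent and centered, with $-1\le\chi_i\le1/\delta$ and $\mathbb E\chi_i^2\le1/\delta$. The decision

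$$
x^A=\mu\prod_{i\in A}(1+\chi_i)
$$

is the law of $W$ conditioned on $A\subseteq W$. In particular, $F(x^a)=R$ for every member $a$.

Representatives may be arbitrary nonlinear functions of $W$. The next lemma shows that they nevertheless behave linearly on most members.

**Lemma 3.3.** *Fix a constant $C_0$ and a univariate polynomial $\psi$. Let $\mathcal F$ be a space of functions of $W$ with dimension at most $2N$. Let $B$ be an $N\times N$ matrix with operator norm at most $C_0$, and set $\xi_i=\sum_jB_{ji}\chi_j$. For all but $o(M)$ members $a$,*

$$
\mathbb E\Big[g\prod_{i\in I}(1+\xi_i)\Big]=\mathbb Eg+\sum_{i\in I}\mathbb E[g\xi_i]+o(1)\|g\|_2\qquad(g\in\mathcal F,\ I\subseteq a), \tag{5}
$$

$$
\mathbb E\prod_{i\in a}\psi(\xi_i)=\prod_{i\in a}\mathbb E\psi(\xi_i)+o(1). \tag{6}
$$

*The error terms are uniform in $\mathcal F$, $B$, $g$ and $a$.*

### 3.2 Scenario Partitioning

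**Theorem 3.4.** *Fix $R>1$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$, there is an instance with $N$ scenarios and spread $R$ for which every partition reduction with $K\le(1-\varepsilon)N$ has guarantee at least $R-\varepsilon$.*

*Proof.* Choose $t$ large, $\delta$ small, and then $\tau>0$ small, so that

$$
\frac{R-3t^2\tau}{\lambda}\ge R-\varepsilon,\qquad\text{where }\lambda=1+R\delta+\frac{3R}t.
$$

Use instance (4) with $\varepsilon_0=\varepsilon/2$. If a set $A$ meets every member in at most three elements, then $F(x^A)\le\lambda$.

Consider a partition reduction with guarantee $\gamma\le R$. By Lemma 2.1, we may scale its representatives so that $F\le\tilde F\le\gamma F$. Let $\phi_j$ be $1/t$ times the representative of the cluster containing $j$, and set $g_b=\sum_{j\in b}\phi_j$. Then $\tilde F(x)=\max_bg_b^\top x$, where $b$ ranges over the members. Testing unit vectors gives $0\le g_b\le R^2$. Since every index lies in a member, also $0\le\phi_j\le R^2$.

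Set $T_{ji}=\mathbb E[\phi_j\chi_i]$. Bessel's inequality gives $\sum_iT_{ji}^2\le R^4/\delta$.

Order each cluster by nondecreasing $T_{ii}$, and let $\pi(i)$ be the successor of $i$. The map $\pi$ is injective and is defined on at least $\varepsilon N$ indices. Since $\phi_i=\phi_{\pi(i)}$,

$$
T_{i,\pi(i)}=T_{\pi(i),\pi(i)}\ge T_{ii}. \tag{7}
$$

For $i$ in the domain of $\pi$, define

$$
\Gamma(i)=\{\pi(i)\}\cup\{j\ne i:|T_{ji}|>\tau\text{ or }|T_{j,\pi(i)}|>\tau\}.
$$

All in-degrees are at most $1+2R^4/(\delta\tau^2)$, so there are $O(N)$ arcs. Hence the domain of $\pi$ contains a set $J$ of at least $\varepsilon N/2$ indices with out-degree at most $\log N$. Keep only the arcs that start in $J$.

Choose a member $a\subseteq J$ that satisfies Lemma 3.2(3), and that satisfies (5) for the span of the representatives and for two matrices. The first matrix is the identity. The second maps $e_i$ to $e_{\pi(i)}$ for $i\in J$, and to zero otherwise. Such a member exists by Lemma 3.2(2).

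Since $\tilde F(x^a)\ge R$, some member $b$ satisfies

$$
R\le g_b^\top x^a=\mathbb Eg_b+\sum_{i\in a}\sum_{j\in b}T_{ji}+o(1). \tag{8}
$$

If $b$ is another member, let $A$ consist of the at most three $i\in a$ for which $\{i\}\cup\Gamma(i)$ meets $b$. All terms of (8) with $i\notin A$ have absolute value at most $\tau$. By (5), $g_b^\top x^A\ge R-t^2\tau-o(1)$.

If $b=a$, let $A=\pi(a)$. By (5),

$$
g_a^\top x^A=\mathbb Eg_a+\sum_{i,j\in a}T_{j,\pi(i)}+o(1).
$$

No arc lies within $a$, so the terms with $i\ne j$, here and in (8), have absolute value at most $\tau$. By (7), $g_a^\top x^A\ge R-2t^2\tau-o(1)$.

In both cases, $A$ meets every member in at most three elements. For large $N$, we obtain $R-3t^2\tau\le\tilde F(x^A)\le\gamma\lambda$. ∎

### 3.3 Arbitrary Reductions

A general reduction need not treat any two scenarios identically. We replace the successor map by linear dependencies with small coefficients.

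**Lemma 3.5.** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $K$, where $1\le K\le2N/3$, and set $h=7\sqrt{K/N}$. There are a set $J$ with $|J|\ge N/5$ and a matrix $H\in\mathbb R^{N\times N}$ such that*

$$
v_i=\sum_jH_{ji}v_j\qquad(v\in V,\ i\in J). \tag{9}
$$

*The diagonal of $H$ and its columns outside $J$ vanish. Every row and column has Euclidean norm at most $h$. Moreover, $|H_{ji}|\le8K/N$ and $\|H\|\le6$.*

*Proof.* We use the following result [7, Lemma 1]. For every $\theta>0$, there is a diagonal matrix $D$ with entries in $[0,1]$, at most $K/\theta$ of them different from one, such that the orthogonal projection $\Pi$ onto $DV$ has $\Pi_{ii}\le\theta$ for all $i$.

Take $\theta=5K/(4N)\le5/6$ and $J=\{i:D_{ii}=1\}$. For $i\in J$ and $j\ne i$, set

$$
H_{ji}=D_{jj}\Pi_{ji}/(1-\Pi_{ii}).
$$

Equation (9) follows from $Dv=\Pi Dv$. The bounds follow from $1-\Pi_{ii}\ge1/6$, $\sum_j\Pi_{ji}^2=\Pi_{ii}$, $|\Pi_{ji}|\le\theta$ and $\|\Pi-\operatorname{diag}\Pi\|\le1$. ∎

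**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. For every $R\ge2$ and all $N\ge N_0(R)$, there is an instance with $N$ scenarios and spread $R$ for which every $K$-reduction with $K\le N/2$ has guarantee at least*

$$
c\min\Big\{R,\ \sqrt{rR/\log R}\Big\}.
$$

*Proof.* Use instance (4) with $t=\lceil3R\rceil$, $\varepsilon_0=1/5$ and $\delta=1/R$. We may assume $r\le2R^2$. Indeed, a smaller $K$ can be increased to $\lfloor N/R^2\rfloor$ without changing the claimed bound.

Consider a reduction with guarantee $\gamma\le R$, scaled so that $F\le\tilde F\le\gamma F$. Let

$$
\mathcal G=\Big\{\sum_jq_j\tilde s_j:q\in\tilde{\mathcal P}\Big\}.
$$

Testing unit vectors and the decision $\mu$ gives

$$
0\le g\le\gamma R,\qquad \mathbb Eg\le2\gamma\qquad(g\in\mathcal G). \tag{10}
$$

As $g$ ranges over the span of the representatives, the vectors $(\mathbb E[g\chi_i])_{i\in[N]}$ form a space $V$ of dimension at most $K$. Take $J$, $H$ and $h=7/\sqrt r$ from Lemma 3.5.

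For a sufficiently large absolute constant $C_1\ge1$, set

$$
k=\lceil\log_2(Rt)\rceil,\qquad \tau=h/\sqrt{Rk},\qquad \sigma=C_1h\sqrt{Rk}.
$$

Write $H=H^0+H^+-H^-$. Here $H^0$ contains the entries of absolute value at most $\tau$, and $H^+,H^-\ge0$ are the positive and negative parts of the remainder. Each row and column of $H^\pm$ has at most $Rk$ nonzero entries, with sum at most $h^2/\tau\le\sigma$. Thus $\|H^\pm\|\le\sigma$. Since $r\le2R^2$, the four matrices

$$
\mathrm{Id},\qquad H^-/\sigma,\qquad H^+/\sigma,\qquad -H^0/\sigma
$$

have norms bounded in terms of $R$.

Let $\mathcal F$ be spanned by the representatives and the original scenarios. Choose a member $a\subseteq J$ that satisfies Lemma 3.3 for these four matrices, with both $\psi(u)=1+u$ and $\psi(u)=1+u+2u^{2k}$. Also require Lemma 3.2(3) for $\Gamma(i)=\{j:H^+_{ji}>0\}$. Such a member exists by Lemma 3.2(2).

Choose $g\in\mathcal G$ with $g^\top x^a\ge R$. For a matrix $B$, write

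$$
T(B)=\sum_{i\in a}\sum_jB_{ji}\,\mathbb E[g\chi_j],\qquad L_B=\prod_{i\in a}\Big(1+\sum_jB_{ji}\chi_j\Big).
$$

For each of the four matrices, (5) states that

$$
\mathbb E[gL_B]=\mathbb Eg+T(B)+o(1). \tag{11}
$$

By (9), $T(H)=T(\mathrm{Id})$. Hence (10) and (11) give

$$
T(H)\ge R-2\gamma-o(1). \tag{12}
$$

We now bound the three parts of $T(H)$ from above.

*Large negative entries.* For $B=H^-/\sigma$, the column sums are at most one and $\chi_j\ge-1$, so $L_B\ge0$. Since $g\ge0$, (10) and (11) give

$$
-T(H^-)\le2\gamma\sigma+o(1).
$$

*Large positive entries.* For $B=H^+/\sigma$, again $L_B\ge0$, so $\mu L_B$ is a decision. Applying (5) to $s_j$ gives

$$
\mathbb E[s_jL_B]\le2+R\sum_{i\in a}B_{ji}+o(1).
$$

For any member $b$, at most three $i\in a$ have an out-neighbor in $b$. Averaging over $j\in b$ yields $F(\mu L_B)\le2+3R/t+o(1)\le3+o(1)$. Therefore $\mathbb E[gL_B]\le3\gamma+o(1)$, and

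$$
T(H^+)\le3\gamma\sigma+o(1).
$$

*Small entries.* Let $B=-H^0/\sigma$. Each $\xi_i=\sum_jB_{ji}\chi_j$ has variance at most $\nu=1/(C_1^2k)$. Its independent centered summands have absolute value at most $\ell=1/(C_1k)$. The moment form of Bernstein's inequality [3, Chapter 2] gives

$$
\|\xi_i\|_{2k}\le C(\sqrt{k\nu}+k\ell)\le1/2
$$

when $C_1$ is large. Thus $\mathbb E\xi_i^{2k}\le(Rt)^{-2}$. Using $|1+u|\le1+u+2u^{2k}$ and (6), we obtain

$$
\mathbb EL_B=1+o(1),\qquad \mathbb E|L_B|\le\big(1+2(Rt)^{-2}\big)^t+o(1)\le1+1/R+o(1).
$$

The negative part of $L_B$ therefore has expectation at most $1/R+o(1)$. By (10), $\mathbb E[gL_B]\ge-\gamma-o(1)$. Now (11) gives

$$
T(H^0)\le3\gamma\sigma+o(1).
$$

Adding the three estimates and using (12), we find $R\le\gamma(2+8\sigma)+o(1)$. Since $\sigma\le C\sqrt{R\log R/r}$ for an absolute constant $C$, the theorem follows. ∎

**Remark.** The dimension $2^N$ in (4) is only a convenience. The proofs need the product structure of $\mu$ only to evaluate or bound expectations of polynomials of bounded degree in the $\chi_i$. By Carathéodory's theorem, some distribution on $N^{O(1)}$ sets has the same moments up to that degree. Keeping only these coordinates proves Theorems 3.4 and 3.6 in polynomial dimension, with an exponent depending on the fixed parameters.

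## 4 Scenario Sets of Arbitrary Spread

In Section 2, we applied Lemma 2.3 to cost coefficients. To remove the dependence on the spread, we now apply it to probabilities.

### 4.1 Representative Scenarios

The central distribution controls all but a few entries of each $p\in\mathcal P$. For the remaining entries, we need several distributions.

**Lemma 4.1.** *For every integer $t\ge1$, there are at most $2t$ distributions in $\mathcal P$ whose componentwise maximum $\hat p$ is positive and satisfies*

$$
\sum_{i\in I}\frac{p_i}{\hat p_i}\le2|I|+\frac Nt(5+4\log N)\qquad(p\in\mathcal P,\ I\subseteq[N]).
$$

*Proof.* Set $b=N/t$ and

$$
\Phi(j)=\max_{p^1,\dots,p^j\in\mathcal P}\ \sum_i\log\max_lp^l_i.
$$

Averaging the distributions in pairs shows that $\Phi(2t)\le\Phi(t)+N\log2$. Hence $\Phi(j+1)-\Phi(j)\le b\log2$ for some $t\le j<2t$. Let $z$ be the componentwise maximum of an optimal $j$-tuple. Adding any $p\in\mathcal P$ to this tuple shows that

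$$
|\{i:p_i\ge2z_i\}|\le b. \tag{13}
$$

Call a set $Y$ *cheap* if some $p\in\mathcal P$ satisfies $|Y|p_i\ge4bz_i$ for all $i\in Y$. The empty set is cheap. A disjoint union of cheap sets is cheap, by averaging their distributions with weights proportional to their sizes. By (13), a cheap set of size at most $2b$ has size at most $b$.

Let $X$ be inclusion-maximal among the cheap sets of size at most $b$. Then no nonempty set of size at most $b$ that is disjoint from $X$ is cheap. Consequently, for any $p\in\mathcal P$, the $k$-th largest ratio $p_i/z_i$ outside $X$ is less than $4b/k$ when $k\le b$. By (13), it is less than $2$ when $k>b$. Therefore

$$
\sum_{i\in I\setminus X}p_i/z_i\le2|I|+4b(1+\log N).
$$

If $X$ is nonempty, add to the tuple a distribution that is central for $X$. The indices in $X$ then contribute at most $b$. ∎

**Theorem 4.2.** *There is an absolute constant $C$ such that every instance has, for every $1\le K\le N$, a $K$-reduction with guarantee at most*

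$$
C\big(r+\sqrt r\,N^{1/4}\big)\log^{3/2}(eN).
$$

*Its representatives are convex combinations of the scenarios. Their coefficients and the reduced ambiguity set depend only on $\mathcal P$ and $K$.*

*Proof.* For $K<4$, use $\bar s$. Otherwise, set $k=\lfloor K/4\rfloor$ and $t=\min\{k,\lfloor\sqrt N\rfloor\}$. Take the distributions $p^l$ from Lemma 4.1. Partition $[N]$ into at most $2t$ blocks $B_l$ such that $\hat p=p^l$ on $B_l$.

Let $\mathcal C$ be the cone generated by the following nonnegative vectors:

- the central distribution $w$;
- the columns of $\operatorname{diag}(w)U$, where $U$ comes from Lemma 2.3 with parameters $(N,t,k)$;
- for each nonempty block, the columns of $\operatorname{diag}(p^l)U_l$, where $U_l$ comes from Lemma 2.3 with parameters $(|B_l|,1,\lfloor k/t\rfloor)$ and is extended by zero outside $B_l$.

There are at most $1+3k\le K$ generators. In every application of the lemma, the error is at most

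$$
\eta=\min\Big\{1,\ 40\sqrt{2t\log(eN)/k}\Big\}.
$$

Fix $p\in\mathcal P$, and let $I=\{i:p_i>(N/t)w_i\}$. Lemma 2.2 gives $|I|\le t$. Let $p^\circ$ equal $p$ outside $I$ and zero on $I$. Applying Lemma 2.3 to $y_i=tp_i^\circ/(Nw_i)$ gives a vector $u^0\in\mathcal C$ with

$$
p^\circ\le u^0\le2p^\circ+\eta(N/t)w.
$$

For $i\in I\cap B_l$, applying it to $y=e_i$ within $B_l$ gives $u^i\in\mathcal C$ with

$$
p_ie_i\le u^i\le2p_ie_i+\eta(p_i/\hat p_i)p^l.
$$

Let $u$ be the sum of these vectors. By convexity, Lemma 4.1 and $t\le N/t$, there is a $p'\in\mathcal P$ such that

$$
p\le u\le\alpha p',\qquad \alpha=2+\eta\frac Nt(8+4\log N). \tag{14}
$$

If $t=k$, then $\eta N/t\le8r$. Otherwise, $\eta N/t\le C\sqrt r\,N^{1/4}\sqrt{\log(eN)}$.

Normalize the nonzero generators to probability vectors $v^1=w,v^2,\dots$. Set $\tilde s_j=\sum_iv^j_is_i$. Let $\tilde{\mathcal P}$ consist of the probability vectors $q$ such that

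$$
\sum_jq_jv^j\le2p\quad\text{for some }p\in\mathcal P.
$$

Then $\tilde F\le2F$. In (14), the vector $u/\alpha$ is a nonnegative combination of the $v^j$ with total weight at most one. Put the missing weight on $w$. The resulting mixture lies between $p/\alpha$ and $p'+w$, so its coefficient vector belongs to $\tilde{\mathcal P}$. Thus $\tilde F\ge F/\alpha$, and the guarantee is at most $2\alpha$. ∎

### 4.2 Sharpness of the Bound in Theorem 4.2

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all $1\le K\le N/2$, some instance with $N$ scenarios has no $K$-reduction with guarantee below*

$$
c\Big(r+\frac{\sqrt r\,N^{1/4}}{\log N}\Big).
$$

*Proof.* It suffices to treat large $N$ and to prove the two terms separately. We use $s_i=e_i+N^{-2}\mathbf 1\in\mathbb R^N$. Then

$$
F(x)=\max_{p\in\mathcal P}p^\top x+N^{-2}\|x\|_1.
$$

Given a reduction, apply Lemma 3.5 to the span $V$ of its representatives. If $x,y\ge0$ and $x-y\perp V$, then $\tilde F(x)=\tilde F(y)$, so the guarantee is at least $F(x)/F(y)$.

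*The term $r$.* Take $\mathcal P=\Delta_N$ and $i\in J$. Let $x$ and $y$ be the positive and negative parts of $e_i-He_i$, which is orthogonal to $V$. Then $F(x)\ge1$ and $F(y)\le16/r$.

*The second term.* We may assume that $N=n^2$ and $K\le2N/3$. Other values of $N$ are obtained by adding scenarios of probability zero.

Divide $[N]$ into groups $G_1,\dots,G_n$ of size $n$. A random transversal $a$ contains one independent uniform element $a_l$ of each group. Draw $M=N^3$ independent transversals, and let $\mathcal P$ be the convex hull of their uniform distributions. Set $z_a=\mathbf 1_a-\mathbf 1/n$.

Before drawing, fix a set $J$ with $|J|\ge N/5$. Also fix a matrix $H'$ with zero diagonal, entries in $N^{-2}\mathbb Z$, and row and column norms at most $h=7/\sqrt r$. There are $\exp(O(N^2\log N))$ such pairs. Write $a\to b$ if

$$
\|(H'z_a)|_b\|_2>20h\log N.
$$

For fixed $b$, the vector $(H'z_a)|_b$ is a sum of $n$ independent centered vectors of norm at most $2h$. Their second moments sum to at most

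$$
\frac1n\sum_{j\in b}\sum_i(H'_{ji})^2\le h^2.
$$

The rectangular matrix Bernstein inequality [14, Theorem 1.6] bounds the probability that this sum has norm at least $u$ by

$$
(n+1)\exp\Big(-\frac{u^2/2}{h^2+2hu/3}\Big).
$$

Hence $\Pr(a\to b)\le N^{-12}$. By Lemma 3.1, except with probability $e^{-M}$, fewer than $M/2$ of the drawn transversals have an arrow to another one.

Next, consider $b=a$, and condition on $a_l=j$. Since $H'_{jj}=0$, group $G_l$ contributes the constant $-\frac1n\sum_{i\in G_l}H'_{ji}$ to $(H'z_a)_j$. The other groups contribute independent centered terms. Each group $G$ adds at most $\frac1n\sum_{i\in G}(H'_{ji})^2$ to the conditional second moment, which is therefore at most $h^2/n$. Summing over $l$ gives $\mathbb E\|(H'z_a)|_a\|_2^2\le h^2$, so $\Pr(a\to a)=o(1)$.

Also, $|a\cap J|$ is a sum of independent indicators with mean at least $n/5$, so $\Pr(|a\cap J|<n/10)=o(1)$. By Hoeffding's inequality, except with probability $e^{-M/8}$, fewer than $M/2$ transversals have either of these two defects.

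A union bound now gives one ambiguity set such that, for every pair $(J,H')$, some drawn transversal $a$ satisfies

$$
|a\cap J|\ge n/10,\qquad \max_{p\in\mathcal P}p^\top|H'z_a|\le20h\log N/\sqrt n. \tag{15}
$$

Given a reduction of this instance, take $(J,H)$ from Lemma 3.5. Round the entries of $H$ toward zero to obtain $H'$, and choose $a$ as in (15). Set

$$
x=\mathbf 1_{a\cap J}+(Hz_a)_-,\qquad y=\mathbf 1_J/n+(Hz_a)_+.
$$

By (9), $x-y\perp V$. Moreover, $F(x)\ge1/10$. We have $\|(H-H')z_a\|_\infty\le2n/N^2$ and $\|y\|_1\le n+6\sqrt{Nn}\le7N$. Thus, for large $N$,

$$
F(y)\le3/n+20h\log N/\sqrt n.
$$

The guarantee is therefore at least a constant times $\min\{\sqrt N,\sqrt r\,N^{1/4}/\log N\}$. If the first entry is the smaller one, then $r\ge\sqrt N$, and the term $r$ already dominates $\sqrt r\,N^{1/4}$. ∎

## 5 Extension to Convex Quadratic Objectives

As in [1, Section 5], let the scenarios now be positive definite matrices $Q_1,\dots,Q_N\in\mathbb R^{n\times n}$, with costs $x^\top Q_ix$. Representatives must be positive definite, and guarantees refer to all nonempty compact $\mathcal X\subseteq\mathbb R^n$.

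**Theorem 5.1.** *Let $1\le K\le N$. Theorem 4.2 holds unchanged for these objectives. If $Q_i\preceq RQ_j$ for all $i,j$, there is also a $K$-reduction, with an affine image of $\mathcal P$ as its ambiguity set, whose guarantee is at most*

$$
\min\Big\{R,\ C\sqrt{rR\log(enN)}\Big\}.
$$

*Proof.* The proof of Theorem 4.2 uses only that costs are nonnegative and linear in the scenario.

For the second claim, set $\bar Q=\sum_iw_iQ_i$. Inequalities (2) and Lemma 2.4 hold in the semidefinite order with the same proofs. The single scenario $\bar Q$ has guarantee at most $R'=\min\{R,N\}$.

Put $\Lambda=\log(enN)$ and $d_0=\sqrt{R'\Lambda/r}$. If $K=1$, $d_0<1$ or $d_0>K-1$, then $\sqrt{rR'\Lambda}\ge R'/2$, and $\bar Q$ suffices. Otherwise, assign the scenarios randomly as in Lemma 2.3, using $d=\lfloor d_0\rfloor$ layers of $k=\lfloor(K-1)/d\rfloor\ge K/(4d)$ clusters. Let $v_j$ be the sum of $\omega_iQ_i$ over the scenarios in cluster $j$.

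The matrices $Y_i=\omega_i\bar Q^{-1/2}Q_i\bar Q^{-1/2}/R'$ satisfy $0\preceq Y_i\preceq\mathrm{Id}$ and $\sum_iY_i\preceq(N/R')\mathrm{Id}$. Moreover,

$$
\frac1{R'}\bar Q^{-1/2}\Big(\sum_jU_{ij}v_j\Big)\bar Q^{-1/2}=Y_i+\frac1dZ_i,
$$

where $Z_i$ contains one copy of $Y_{i'}$ for each layer in which $i'\ne i$ shares a cluster with $i$.

Conditional on the clusters of $i$, the summands of $Z_i$ are independent, and $\mathbb EZ_i\preceq\nu\,\mathrm{Id}$ with $\nu=dN/(R'k)$. The matrix Chernoff inequality [14, Theorem 1.1] gives

$$
\Pr(\lambda_{\max}(Z_i)\ge u)\le n(e\nu/u)^u\qquad(u\ge\nu).
$$

Take $u=e^2\nu+\Lambda$. With probability at least $1-1/e$, we have $Z_i\preceq u\,\mathrm{Id}$ for all $i$. Then (3) holds with

$$
\lambda=R'u/d\le4e^2rd+R'\Lambda/d\le C\sqrt{rR'\Lambda}.
$$

Lemma 2.4 completes the proof. ∎

Applied to diagonal matrices, this also gives a simple method for linear costs. Its representatives are obtained from weighted cluster sums, without solving any linear feasibility problem.

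## 6 Conclusion

For positive linear costs, arbitrary ambiguity sets and $K\le N/2$, we determined the worst-case relation between reduction factor and guarantee, up to logarithmic factors, in two regimes. It is $\min\{R,\sqrt{rR}\}$ for fixed spread and large $N$, and $r+\sqrt r\,N^{1/4}$ for unrestricted spread. In the first regime, partitions that remove a fixed fraction of the scenarios are, in the worst case, asymptotically no better than a single scenario. Overlapping clusters are nearly optimal among all reductions.

Several questions remain open. We have not determined the full dependence on $(N,K,R)$ when $R$ grows with $N$. Theorem 4.2 is an existence result, and we do not give an efficient algorithm for it. Our hard ambiguity sets are general polytopes, so the lower bounds do not exclude better guarantees for boxes or ellipsoids. Finally, we count scenarios rather than the size of a formulation of $\tilde{\mathcal P}$. The constants are not optimized, and the effect on solution times has not been tested.

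## References

[1] K.-M. Aigner, S. Denzler, F. Liers, S. Pokutta and K. Sharma. Scenario reduction for distributionally robust optimization. arXiv:2503.11484, 2025.

[2] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] H. Buhrman, P. B. Miltersen, J. Radhakrishnan and S. Venkatesh. Are bitvectors optimal? *SIAM Journal on Computing* 31, 2002.

[5] A. Chassein and M. Goerigk. On scenario aggregation to approximate robust combinatorial optimization problems. *Optimization Letters* 12, 2018.

[6] A. Chassein, M. Goerigk, A. Kasperski and P. Zieliński. Approximating multiobjective combinatorial optimization problems with the OWA criterion. arXiv:1804.03594, 2018.

[7] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

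[8] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms* 55, 2005.

[9] M. Goerigk and M. Khosravi. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499, 2022.

[10] Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC*, 2020.

[11] G. Ya. Lozanovskii. On some Banach lattices. *Siberian Mathematical Journal* 10, 1969.

[12] J. Nelson, H. Nguyen and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.

[13] N. Rujeerapaiboon, K. Schindler, D. Kuhn and W. Wiesemann. Scenario reduction revisited: fundamental limits and guarantees. arXiv:1701.04072, 2017.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.

[15] I. Wang, C. Becker, B. Van Parys and B. Stellato. Mean robust optimization. arXiv:2207.10820, 2022.

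## Appendix

### Theoretical Results

**Proof of Lemma 3.1.** Suppose that at least $u$ indices have an arrow to another index, and choose one target for each. Color all indices red or blue independently with equal probability. In expectation, at least $u/4$ of these indices are red and have a blue target. Hence there is a set $I$ with $|I|\ge u/4$ such that every index in $I$ has an arrow to an index outside $I$.

For fixed $I$, condition on the elements indexed outside $I$. The events for $k\in I$ are then independent, and each has probability at most $M\beta$. A union bound over the at most $2^M$ sets $I$ finishes the proof. ∎

**Proof of Lemma 3.2.** Choose the members independently and uniformly. The number containing a given pair is binomial with mean $\Theta(N)$. Chernoff's inequality and a union bound give property 1 with probability $1-o(1)$.

A given set of size at least $\varepsilon_0N$ contains a random member with probability at least $(\varepsilon_0/2)^t$. Hoeffding's inequality and a union bound over $2^N$ sets give property 2 with probability $1-o(1)$.

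For property 3, fix $\Gamma$. Write $a\to b$ if $\{i\}\cup\Gamma(i)$ meets $b$ for at least four $i\in a$. For fixed $b$, at most $t(1+\log N)$ indices $i$ have this property. Thus

$$
\Pr(a\to b)\le\beta=O((\log N/N)^4),
$$

and $M\beta\le N^{-1/2}$ for large $N$. Lemma 3.1 with $u=16M/\log N$ has failure probability at most $2^Me^{-2M}\le e^{-M}$. This permits a union bound over the $\exp(O(N\log^2N))$ digraphs.

Finally, property 1 shows that the number of members containing both ends of an arc is at most $N\log N\cdot O(M/N^2)=o(M)$. ∎

**Proof of Lemma 3.3.** Define

$$
\kappa(i,i')=\Big|\sum_jB_{ji}B_{ji'}\Big|+\Big(\sum_jB_{ji}^2B_{ji'}^2\Big)^{1/2}.
$$

Then

$$
\sum_{i,i'}\kappa(i,i')^2\le2\|B^\top B\|_F^2+2\sum_j\Big(\sum_iB_{ji}^2\Big)^2=O(N).
$$

By Lemma 3.2(1), the sum of $\kappa(i,i')^2$ over distinct $i,i'\in a$ has average $O(1/N)$ over the members. By Markov's inequality, all but $o(M)$ members satisfy $\kappa(i,i')\le N^{-1/4}$ for all their distinct elements.

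Fix such a member. Let $i_1,\dots,i_k$ be a bounded number of its elements, not all equal. The columns of $B$ have norm at most $C_0$, so the definition of $\kappa$ and the Cauchy–Schwarz inequality give

$$
\Big|\sum_j\prod_lB_{ji_l}\Big|+\Big(\sum_j\prod_lB_{ji_l}^2\Big)^{1/2}=O(N^{-1/4}). \tag{16}
$$

The joint cumulant of $\xi_{i_1},\dots,\xi_{i_k}$ equals the $k$-th cumulant of $\chi_1$ times $\sum_j\prod_lB_{ji_l}$. Mixed cumulants are therefore $o(1)$. Unmixed cumulants are zero for $k=1$ and bounded for each fixed $k\ge2$. The moment–cumulant formula proves (6).

For (5), expand the product. It suffices to show that, for every $I=\{i_1,\dots,i_k\}\subseteq a$ with $k\ge2$, the orthogonal projection of $\xi_I=\prod_{i\in I}\xi_i$ onto $\mathcal F$ has norm $o(1)$. Define

$$
\xi_I^\circ=\sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_lB_{j_li_l}\chi_{j_l},\qquad
\zeta_Q=\sum_j\Big(\prod_{i\in Q}B_{ji}\Big)\chi_j^{|Q|}.
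$$

By inclusion–exclusion over equalities among the $j_l$, the difference $\xi_I-\xi_I^\circ$ is a fixed linear combination of products $\prod_{Q\in\pi}\zeta_Q$. Here $\pi$ ranges over the partitions of $I$ with at least one block of size two or more.

Each $\zeta_Q$ is a weighted sum of independent bounded variables. By Hoeffding's inequality, its $L_{2t}$-norm is at most the absolute value of its mean plus a constant times the Euclidean norm of its coefficients. This is $O(1)$ for $|Q|=1$. By (16), it is $o(1)$ for $|Q|\ge2$. Hölder's inequality now gives

$$
\|\xi_I-\xi_I^\circ\|_2=o(1). \tag{17}
$$

Let $\|g\|_2=1$. Consider the array with entries $\mathbb E[g\chi_{j_1}\cdots\chi_{j_k}]$ for distinct indices, and zero otherwise. By Bessel's inequality, its squared Euclidean norm is at most $k!\,\delta^{-k}$. The numbers $\mathbb E[g\xi_I^\circ]$ are entries of its image under $(B^\top)^{\otimes k}$. Their squares therefore sum to $O(1)$ over all $k$-subsets $I$ of $[N]$. Summing over an orthonormal basis of $\mathcal F$ gives

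$$
\sum_{|I|=k}\|\operatorname{proj}_{\mathcal F}\xi_I^\circ\|_2^2=O(N).
$$

Each $I$ with $|I|\ge2$ lies in a fraction $O(N^{-2})$ of the members. By Markov's inequality, all but $o(M)$ members $a$ satisfy $\|\operatorname{proj}_{\mathcal F}\xi_I^\circ\|_2\le N^{-1/4}$ for all such $I\subseteq a$. Together with (17), this proves (5). ∎
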